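# A LIMIT THEOREM FOR A PRIORI VEHICLE ROUTING THROUGH RANDOM POINTS AT THE CRITICAL CAPACITY

Claude

*Autonomous unpublished manuscript*

**Abstract.** A vehicle of capacity $Q_n$ serves $n$ customers in an order fixed in advance and returns to the depot whenever it is full. The customers are uniformly distributed in the unit square, the depot is at a corner, and the demands are independent copies of a bounded, nonconstant integer random variable. Bertsimas (1992) found the asymptotic cost of the best order when $Q_n/\sqrt n$ tends to zero or to infinity. We settle the remaining case, $Q_n/\sqrt n\to c\in(0,\infty)$. For both of his updating strategies, the optimal expected length divided by $\sqrt n$ converges almost surely to a constant. This constant is strictly less than the sum of the usual radial and touring terms, and yet the best order is longer than re-optimization by a factor bounded away from one. We also find the second term of the optimal expected length when $Q_n\to\infty$ and $Q_n=o(\sqrt n)$.

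---

In the probabilistic vehicle routing problem (PVRP) of Bertsimas (1992), the customers are arranged in an *a priori sequence* before their demands are known. The vehicle follows this sequence and makes a trip to the depot each time its load reaches the capacity. Under **Strategy a** it visits every customer, and under **Strategy b** it skips those with no demand. The natural benchmark is *re-optimization*, which computes optimal routes for each realization of the demands.

The cost has two sources. For $n$ random customers in the unit square, the trips to the depot contribute a *radial* term of order $n/Q_n$, and travel between customers contributes a *touring* term of order $\sqrt n$. Theorem 5 of Bertsimas (1992) gives the asymptotic cost when one of these terms dominates. It leaves out capacities of order $\sqrt n$, where they compete.

At this capacity a further effect appears. The cumulative demand fluctuates on the scale $\sqrt n$, which is now the size of one load. The returns to the depot are therefore almost predictable early in the sequence and become less so later. A good sequence should be close to the depot when a return is likely, and it must pay for this with a longer tour.

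### Results

Let the demands be independent, identically distributed, bounded and nonconstant nonnegative integers, with mean $\mu$. Let $A_n$ be the optimal expected length under either strategy, and let $\beta$ be the touring constant of that strategy. If $Q_n\to\infty$ and $Q_n/\sqrt n\to c\in[0,\infty]$, we prove that almost surely

$$A_n=\frac{2\mu}{Q_n}\sum_{i=1}^n|X_i|+\bigl(\beta-\Delta(c)\bigr)\sqrt n+o(\sqrt n),$$

where $|X_i|$ is the distance of customer $i$ from the depot and $\Delta(c)$ is a constant. It vanishes at $c=0$ and $c=\infty$ and is strictly positive in between. For $0<c<\infty$ this supplies the missing limit, and for $c=0$ it adds a second term to the known one.

For $0<c<\infty$ we also prove that neither strategy is asymptotically equivalent to re-optimization. This holds even if every customer always has positive demand, although in that case both strategies are asymptotically optimal for $c=0$ and for $c=\infty$.

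### Related Literature

The touring constants come from Beardwood, Halton and Hammersley (1959) and Jaillet (1985, 1993). Bertsimas, Jaillet and Odoni (1990) conjectured that, without a capacity constraint, the best a priori tour is asymptotically as short as the re-optimized one. Bowler, Fink and Ball (2003) gave numerical evidence to the contrary. Our separation is caused by the capacity and does not depend on that question.

For deterministic unit demands, Haimovich and Rinnooy Kan (1985) analyzed the two extreme ranges of capacity, and Rhee (1994) obtained a second term for fixed capacity. Mathieu and Zhou (2021) showed that partitioning a traveling salesman tour is not asymptotically optimal for capacity $\sqrt n$ and a suitably placed depot. The inequality $\Delta(c)>0$ is a counterpart of their result for sequences that must be chosen before the demands are seen.

Later performance guarantees for the PVRP have mainly concerned the worst case. Gupta, Nagarajan and Ravi (2012) obtained constant ratios by starting with a uniformly random load. Zhao and Xiao (2026) proved that 2 is the best ratio for a fixed order with split deliveries, relative to the adaptive optimum. Our Proposition 3 uses the averaging identity of the former paper. Like the latter, it uses the tour length to control the effect of changing the distribution of the load modulo the capacity. The existence proof borrows the blow-up method from the calculus of variations (Fonseca and Müller 1992) and is in the spirit of stochastic homogenization (Dal Maso and Modica 1986).

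Section 1 fixes the model. Section 2 gives bounds that hold for all customer locations. Section 3 proves that the limit exists, and Section 4 proves the strict inequalities and the main result, Theorem 3. Section 5 lists some limitations.

## 1. THE MODEL AND NOTATION

The locations $X_1,X_2,\ldots$ are independent and uniform in $[0,1]^2$. The depot is the origin, $X^{(n)}=\{X_1,\ldots,X_n\}$, and $E[r]=E|X_1|$. The demands are independent of each other and of the locations. They are distributed as a fixed random variable $D$ with values in $\{0,\ldots,K\}$, mean $\mu$ and variance $\sigma^2>0$. Put $p=\Pr\{D>0\}$. The capacity $Q=Q_n\ge K$ is an integer.

Given a sequence $\tau$, let $r_i$ and $D_i$ be the depot distance and the demand of the customer in position $i$, and let $W_i=D_1+\cdots+D_i$. A *break* occurs at $i$ if $(W_{i-1},W_i]$ contains a multiple of $Q$. The break is *exact* if that multiple is $W_i$. After an exact break the vehicle goes through the depot to its next stop. After any other break it goes to the depot and comes back to finish the customer. The probability of a break at $i$ is

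$$b_i=E\lfloor W_i/Q\rfloor-E\lfloor W_{i-1}/Q\rfloor .$$

It does not depend on $\tau$. The sum of the $b_i$ over $m$ consecutive positions is at most $m\mu/Q+1$.

Fix one of the two strategies. Let $E[L_\tau]$ be the expected length of $\tau$ given the locations, and let $A_n=\min_\tau E[L_\tau]$. Let $R_n$ be the expected length under re-optimization, again given the locations. Unless stated otherwise, re-optimization may split a demand between routes, as the two strategies do. The standard radial bound gives

$$\mathrm{rad}_n:=\frac{2\mu}{Q}\sum_{i=1}^n|X_i|\ \le\ R_n\ \le\ A_n. \tag{1}$$

Put $\alpha=1$ for Strategy **a** and $\alpha=p$ for Strategy **b**. Each customer is then visited, or *active*, independently with probability $\alpha$. Let $\ell(\tau)$ be the expected length of the closed tour through the depot and the active customers in the order $\tau$, with capacity ignored. For a finite set $Y$, let $\Lambda(Y)$ be the minimum of $\ell$ over the orders of $Y$, and write $\Lambda_n=\Lambda(X^{(n)})$. The function $\Lambda$ is monotone and subadditive.

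The letter $C$ denotes constants that may depend on the law of $D$ and on $c=\lim Q_n/\sqrt n$. We use three known results.

* **(F1)** Any $m$ points of the unit square lie on a closed tour of length at most $2\sqrt m+C$ (Few 1955).
* **(F2)** Almost surely $\Lambda_n/\sqrt n\to\beta=\beta(\alpha)$, where $0<\beta(\alpha)\le\beta(1)=\beta_{TSP}<1$ (Beardwood, Halton and Hammersley 1959; Jaillet 1985, 1993).
* **(F3)** Suppose that changing one of $n$ independent variables changes $f$ by at most $a$. Then each of the events $f-Ef\ge t$ and $f-Ef\le -t$ has probability at most $\exp(-2t^2/(na^2))$ (McDiarmid 1989).

By (F1), the convergence in (F2) also holds in mean. Let $U\subseteq[0,1]^2$ be a finite union of rectangles, of area $|U|$. Packing $U$ with squares, rescaling, and applying (F1) to the remainder gives

$$E\,\Lambda(X^{(n)}\cap U)\le\beta|U|\sqrt n+o(\sqrt n). \tag{2}$$

## 2. BOUNDS ON THE EXPECTED LENGTH OF A SEQUENCE

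In this section the locations are arbitrary points of the unit square.

### 2.1. A Simpler Objective

Define

$$G(\tau)=\ell(\tau)+2\sum_{i=1}^n b_ir_i .$$

Let $d_i$ be the distance from the customer in position $i$ to the next active customer, or to the depot if there is none. It is independent of $D_1,\ldots,D_i$, so

$$\alpha\sum_iE[d_i]\le\ell(\tau). \tag{3}$$

**Proposition 1.** *There are numbers $\omega_Q$, depending only on $Q$ and the law of $D$ and tending to zero as $Q\to\infty$, such that every sequence satisfies*

$$\max\{\ell(\tau),\ G(\tau)-2\omega_Q\ell(\tau)\}\le E[L_\tau]\le G(\tau).$$

**Proof.** A break at $i$ that is not exact adds $2r_i$ to the length. By the triangle inequality, an exact break adds between $\max\{0,2r_i-2d_i\}$ and $2r_i$.

Let $i_0=\lfloor(Q-1)/K\rfloor$ and $\omega_Q=\max_x\Pr\{W_{i_0}=x\}$. Since $\sigma>0$, the central limit theorem gives $\omega_Q\to0$. No break occurs at $i\le i_0$, because $W_{i_0}<Q$. For $i>i_0$, conditioning on $W_{i-1}-W_{i_0}$ shows that each residue of $W_{i-1}$ modulo $Q$ has probability at most $\omega_Q$. An exact break at $i$ therefore has probability at most $p\omega_Q\le\alpha\omega_Q$. This event is independent of $d_i$, and (3) completes the proof. ∎

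### 2.2. An Upper Bound

The next bound is the averaging argument behind the cyclic heuristic (Haimovich and Rinnooy Kan 1985; Bertsimas 1992).

**Proposition 2.** *For any sequence and any $0\le m<n$, the customers in positions $m+1,\ldots,n$ can be rotated cyclically so that $\ell$ increases by at most $C$ and*

$$2\sum_{i>m}b_ir_i\le\frac{2\mu}{Q}\sum_{i>m}r_i+C .$$

*In particular, $A_n\le\mathrm{rad}_n+\Lambda_n+C$.*

**Proof.** A rotation changes at most three edges of each realized tour. The average of the left side over all rotations is $2\sum_{i>m}b_i$ times the mean depot distance of these customers. Finally, $\sum_{i>m}b_i\le(n-m)\mu/Q+1$. ∎

### 2.3. A Lower Bound

For $v>0$, let $\eta(v)$ be the minimum of the density of a normal variable of variance $v\sigma^2$ reduced modulo 1. Up to a shift, this density is $1+2\sum_{k\ge1}e^{-2\pi^2k^2v\sigma^2}\cos 2\pi kx$. It is positive and not constant. Hence $0<\eta(v)<1$, and $\eta(v)\to1$ as $v\to\infty$.

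**Proposition 3.** *Fix $v>0$ and put $\eta=\eta(v)$. There are numbers $\varepsilon_Q\to0$, independent of $n$ and of the locations, such that for large $Q$ and all $n\ge vQ^2$,*

$$A_n\ge(1-\eta)R_n+\eta\bigl(\mathrm{rad}_n-2\sqrt2\,\mu vQ\bigr)+(\eta-\varepsilon_Q)\Lambda_n-2\sqrt2 . \tag{4}$$

**Proof.** Fix $\tau$, and put $N=\lfloor vQ^2\rfloor$ and $g_0=2\sum_{i\le N}b_ir_i$. For $u$ on the circle $\mathbb R/Q\mathbb Z$, let $g(u)$ be the sum of $2r_i$ over those $i>N$ for which

$$(u+W_{i-1}-W_N,\ u+W_i-W_N]$$

contains a multiple of $Q$. The random function $g$ is independent of $W_N$, and $2\sum_{i>N}b_ir_i=E[g(W_N)]$. We need three properties of $g$.

First, its mean over the circle is $\bar g=(2/Q)\sum_{i>N}D_ir_i$. Thus $E[\bar g]\ge\mathrm{rad}_n-2\sqrt2\,\mu vQ$.

Second, $g(u)=\sum_k\phi(kQ-u)$, where $\phi$ equals $2r_i$ on $(W_{i-1}-W_N,W_i-W_N]$ for $i>N$ and is zero elsewhere. By the triangle inequality, the total variation of $\phi$ is at most twice the length of the realized uncapacitated tour. The expected total variation of $g$ is therefore at most $2\ell(\tau)$.

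Third, re-optimization can close the tour at the depot after position $N$, at a cost of at most $2\sqrt2$. It can then cut the first part at its breaks, and cut the second part according to the best $u$. This $u$ may be taken to be an integer, since $g(u)=g(\lfloor u\rfloor)$. Hence

$$R_n\le\ell(\tau)+2\sqrt2+g_0+E[\min g]. \tag{5}$$

Let $Y$ be an independent normal variable with mean $N\mu$ and variance $v\sigma^2Q^2$. Let $\delta_Q$ be the supremum, over arcs of the circle, of the difference between the probabilities that $W_N$ and $Y$ lie in the arc. The central limit theorem gives $\delta_Q\to0$. Each upper level set of $g$ is a finite union of arcs, and the number of proper arcs, integrated over the levels, is half the total variation of $g$. Therefore

$$E[g(W_N)]\ge E[g(Y)]-\delta_Q\ell(\tau)\ge\eta E[\bar g]+(1-\eta)E[\min g]-\delta_Q\ell(\tau).$$

Combining this with Proposition 1, (5) and $g_0\ge0$, we obtain

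$$E[L_\tau]\ge(1-\eta)R_n+\eta E[\bar g]+(\eta-2\omega_Q-\delta_Q)\ell(\tau)-2\sqrt2 .$$

Take $\varepsilon_Q=2\omega_Q+\delta_Q$, which is less than $\eta$ for large $Q$, and use $\ell(\tau)\ge\Lambda_n$. ∎

## 3. EXISTENCE OF THE LIMIT AT THE CRITICAL CAPACITY

In this section $Q_n/\sqrt n\to c\in(0,\infty)$. Put $P=Q/\mu$ and $G_n=\min_\tau G(\tau)$. By (F1) and Proposition 1, we have $G_n\le C\sqrt n$ and $A_n=G_n+o(\sqrt n)$, uniformly in the locations.

**Theorem 1.** *There is a constant $\Phi$, depending only on $c,\mu,\sigma$ and $\alpha$, such that $A_n/\sqrt n$ and $G_n/\sqrt n$ converge to $\Phi$ almost surely and in mean.*

The theorem rests on the following statement, which says that a value attained occasionally is eventually attained always.

**Proposition 4.** *If $\sum_n\Pr\{G_n\le y\sqrt n\}=\infty$, then $\limsup G_n/\sqrt n\le y$ almost surely. The conclusion also holds for every other capacity sequence and demand law with the same $c,\mu,\sigma,\alpha$.*

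**Proof of Theorem 1.** Let $\Phi$ be the infimum of the numbers $y$ for which the series diverges. The Borel–Cantelli lemma gives $\liminf G_n/\sqrt n\ge\Phi$, and Proposition 4 gives $\limsup G_n/\sqrt n\le\Phi$. Its last assertion, used in both directions, shows that $\Phi$ depends only on the stated parameters. Bounded convergence gives convergence in mean. ∎

The rest of the section proves Proposition 4. We record a good sequence as a finite collection of flows, which are nearly constant in most small cells. We fill each cell of a much larger instance with many small solutions carrying the same flows. We then reassemble these into a sequence whose breaks fall in the right places.

Fix a perfect square $H\ge64$. The constants $C$ do not depend on $H$. Terms written $O(1)$ or $o(\cdot)$ refer to $n\to\infty$ and may depend on all fixed parameters.

### 3.1. Periods and Their Types

For $1\le j\le n/P$, *period* $j$ consists of the positions in $((j-1)P,jP]$. We divide this interval into $H$ equal *slots*. The period has *time* $t_j=jP/n$ and *epoch* $\lceil Ht_j\rceil$. An epoch $e$ and its periods are *late* if $e>\sqrt H$. Late periods have $t_j\ge H^{-1/2}$.

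Let $\pi_k(t)$ be the probability that a centered normal variable of variance $\sigma^2t/c^2$, reduced modulo 1, lies in $((k-1)/H,k/H]$. Uniformly over late periods,

$$\sum_{i\in\text{slot }k\text{ of period }j}b_i=\pi_k(t_j)+o(1). \tag{6}$$

To see this, take $i=\lfloor(j-1+u)P\rfloor$ and pass to a subsequence on which $t_j\to t$. Then $W_i/Q-(j-1)$ converges in distribution, with bounded second moments, to a normal variable of mean $u$ and variance $\sigma^2t/c^2$. The expectation of its integer part therefore converges. Subtracting the values at $u=k/H$ and $u=(k-1)/H$ gives (6).

The sum of a unimodal density over a translate of $\mathbb Z$ is at most one plus its maximum. Also, two centered normal densities whose variances have ratio $t'/t$ are at $L^1$ distance at most $|\log(t'/t)|$. A late period of epoch $e$ thus satisfies

$$\pi_k(t_j)\le CH^{-3/4},\qquad\sum_k|\pi_k(t_j)-\pi_k(e/H)|\le H^{-1/2}. \tag{7}$$

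A *terminal* is a point of the unit square whose coordinates are multiples of $H^{-2}$. A *type* $\theta$ consists of a late epoch $e$, terminals $z_0,\ldots,z_H$, and radii $\rho_1,\ldots,\rho_H$. The radii are multiples of $H^{-2}$ with $|z_k-z_{k-1}|\le\rho_k\le2$. There are finitely many types. Let $U_k$ be the closed disc of radius $\rho_k$ about $z_{k-1}$, and put

$$\rho(\theta)=\sum_{k=1}^H\rho_k,\qquad\mathrm{ch}(\theta)=2\sum_{k=1}^H\pi_k(e/H)\,|z_k| .$$

A period of epoch $e$ *follows* $\theta$ if, for each $k$, every customer in slot $k$ is within $H^{-2}$ of some $U_{k'}$ with $|k'-k|\le8\sqrt H$.

**Lemma 1.** *For large $n$, every period that follows $\theta$ satisfies*

$$\Bigl|2\sum_{i\in\text{period}}b_ir_i-\mathrm{ch}(\theta)\Bigr|\le CH^{-1/4}(1+\rho(\theta)).$$

**Proof.** For $i$ in slot $k$, we have $\bigl|r_i-|z_k|\bigr|\le H^{-2}+2\sum_{|k'-k|\le8\sqrt H}\rho_{k'}$. Each radius occurs in this bound for at most $17\sqrt H$ slots. Multiply by $b_i$, sum, and apply (6) and (7). ∎

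### 3.2. From Sequences to Flows

A *link* is a list $(x,x_1,\ldots,x_m,x')$, where $x_1,\ldots,x_m$ are customers and the ends $x,x'$ are arbitrary points of the square. It is *empty* if $m=0$. Its *cost* is the expected length of the path from $x$ through its active customers, in order, to $x'$. The cost is at least the length of the *chord* $[x,x']$, and deleting customers does not increase it. A *chain* is a succession of links, each starting where the previous one ends. For a finite family $\Gamma$ of links, put $\partial\Gamma=\sum(\delta_{x'}-\delta_x)$, where $\delta_x$ is the unit mass at $x$.

Let $\tau$ minimize $G$. The polygon through all its customers has length at most $\ell(\tau)/\alpha^2\le C\sqrt n$, since each of its edges is used with probability at least $\alpha^2$.

Put $w=\lceil n^{1/8}\rceil$. After each position in one residue class modulo $w$, insert a compulsory stop at the location of that customer. These stops lengthen the realized tour by at most the sum of $2d_i$ over the class. By (3), some class adds at most $2\ell(\tau)/(\alpha w)=o(\sqrt n)$ in expectation. Using this class, we obtain a link of $w$ customers between each two consecutive stops.

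In each late period, move every slot boundary back to the last compulsory stop at or before it. This defines $H$ chains, called *blocks*. Extend each block at both ends, by empty links, to the nearest terminals, with ties broken by a fixed rule. Call these terminals $z_0,\ldots,z_H$. Over all periods the extensions cost at most $C\sqrt n/H$.

Let $\rho_k$ be the least multiple of $H^{-2}$ for which $U_k$ contains $z_k$ and the customers of both block $k$ and slot $k$. The period now has a type, and it follows that type. The sum of all radii over all periods is at most twice the polygon length plus $C\sqrt n/H$.

Finally, delete the customers of every link of diameter greater than $n^{-1/4}$. At most $Cwn^{3/4}=o(n)$ customers are deleted.

A *color* is a pair $\kappa=(\theta,k)$ with $1\le k\le H$. Let $M_\theta$ be the number of periods of type $\theta$, and let $\Gamma_\kappa$ consist of the links in their $k$th blocks. Then

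$$\partial\Gamma_\kappa=M_\theta(\delta_{z_k}-\delta_{z_{k-1}}),$$

and $\Gamma_\kappa$ has $M_\theta P/H+o(n)$ customers, all in $U_k$.

The *profile* $Z_n$ consists of the numbers $M_\theta/\sqrt n$ and the following measures.

* The vector measure $J^n_\kappa$ is $n^{-1/2}$ times the sum, over the chords of $\Gamma_\kappa$, of the unit direction times arc length.
* The measure $\nu^n_\kappa$ gives mass $1/n$ to each customer of $\Gamma_\kappa$.
* The measure $\lambda^n$ spreads $n^{-1/2}$ times the cost of each link, of any color, uniformly over its chord.

All masses are bounded, so with the weak topology the profiles lie in a compact metrizable space.

Let $\mathcal E_n$ be the event that $G_n\le y\sqrt n$ and that the fraction of customers in every axis-parallel rectangle of the square is within $n^{-1/4}$ of its area. The second condition fails with summable probability, by (F3) and a union bound over a grid of mesh $1/n$. Thus $\sum_n\Pr(\mathcal E_n)=\infty$. By compactness, there is a deterministic point $Z=(m_\theta,J_\kappa,\nu_\kappa,\lambda)$ such that

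$$\sum_n\Pr(\mathcal E_n\cap\{Z_n\in\mathcal N\})=\infty\quad\text{for every neighborhood }\mathcal N\text{ of }Z. \tag{8}$$

In particular, $Z$ is a limit of profiles of configurations in $\mathcal E_n$ with $n\to\infty$. Write $\|\cdot\|$ for the total variation of a measure. Passing to the limit, and using Lemma 1 for (P4), we obtain the following properties.

* **(P1)** For smooth $\varphi$, $\int\nabla\varphi\cdot dJ_\kappa=m_\theta(\varphi(z_k)-\varphi(z_{k-1}))$. Also $\sum_\kappa|J_\kappa|\le\lambda$ and $\|\lambda\|\le C$.
* **(P2)** The measure $\nu_\kappa$ is supported in $U_k$, is at most Lebesgue measure, and has mass $m_\theta c/(\mu H)$.
* **(P3)** In each late epoch the $m_\theta$ sum to $\mu/(cH)$. The arcs $z_0\to z_H$ with these weights form a circulation, because consecutive periods share a terminal. Also $\sum_\theta m_\theta\rho(\theta)\le C$.
* **(P4)** $\|\lambda\|+\sum_\theta m_\theta\,\mathrm{ch}(\theta)\le y+CH^{-1/4}$.

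### 3.3. Solutions in Small Cells

Write $J_\kappa=f_\kappa\,dx+J^s_\kappa$ and $\lambda=\lambda^a+\lambda^s$ for the decompositions into absolutely continuous and singular parts. By (P1), $\sum_\kappa|J^s_\kappa|\le\lambda^s$.

Fix a small $\varepsilon>0$. Take a square grid through the origin, of mesh $h\le H^{-2}/2$, whose lines other than the axes have $\lambda$-measure zero. This excludes only countably many $h$. Let $f_{\kappa,B}$ be the mean of $f_\kappa$ over a closed cell $B$. Call $B$ *good* if it lies in the open unit square, contains no terminal, and satisfies

$$\lambda^s(B)\le\varepsilon|B|,\qquad\int_B|f_\kappa-f_{\kappa,B}|\,dx\le\varepsilon|B|\quad\text{for all }\kappa .$$

By the Lebesgue differentiation theorem, the area of the good cells tends to 1 as $h\to0$. Fix $h$ so small that the rest of the square has area at most $\varepsilon$, and each $|f_\kappa|$ has integral at most $\varepsilon$ over it.

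Define $\Gamma^B_\kappa$ by keeping the links of $\Gamma_\kappa$ that lie entirely in $B$, and replacing each other link by an empty link along the part of its chord in $B$, if there is one.

**Lemma 2.** *There is a neighborhood $\mathcal N$ of $Z$ such that, for large $n$, the following hold on $\mathcal E_n\cap\{Z_n\in\mathcal N\}$ for every good cell $B$ and color $\kappa$.*

1. *The families $\Gamma^B_\kappa$ together cost at most $(\lambda^a(B)+2\varepsilon|B|)\sqrt n$.*
2. *The family $\Gamma^B_\kappa$ has at least $(\nu_\kappa(B)-\varepsilon|B|)n$ customers.*
3. *For every smooth $\varphi$ on $\mathbb R^2$ with $|\nabla\varphi|\le1$,*
$$\Bigl|\int\varphi\,d(\partial\Gamma^B_\kappa)-\sqrt n\int_B\nabla\varphi\cdot f_{\kappa,B}\,dx\Bigr|\le3\varepsilon|B|\sqrt n .$$

**Proof.** It suffices to show that the assertions eventually hold along any sequence of configurations with $n\to\infty$ and $Z_n\to Z$.

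The cost in assertion 1 is at most $\lambda^n(B)\sqrt n$, and $\limsup\lambda^n(B)\le\lambda(B)\le\lambda^a(B)+\varepsilon|B|$. Assertion 2 holds because $\nu_\kappa(\partial B)=0$ and every customer of $\Gamma_\kappa$ in $B$ at distance more than $n^{-1/4}$ from $\partial B$ is kept.

The first integral in assertion 3 equals $\sqrt n\int_B\nabla\varphi\cdot dJ^n_\kappa$. Since $B$ is good, $J_\kappa-f_{\kappa,B}\,dx$ has total variation at most $2\varepsilon|B|$ on $B$. It remains to show that $\int_B\nabla\varphi\cdot d(J^n_\kappa-J_\kappa)\to0$ uniformly in $\varphi$.

For small $s>0$, let $B_s$ be the set of points of $B$ within distance $s$ of $\partial B$. Take a smooth $\chi$ with values in $[0,1]$, supported in the interior of $B$, equal to 1 on $B\setminus B_s$, and with $|\nabla\chi|\le C/s$. Let $\varphi_s$ be the convolution of $\varphi$ with a fixed smooth probability kernel of radius $s^2$. Put $\psi=\varphi-\varphi_s$, so that $|\psi|\le s^2$. Then

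$$\nabla\varphi=\nabla(\chi\psi)+\chi\nabla\varphi_s+\bigl[(1-\chi)\nabla\varphi-\psi\nabla\chi\bigr].$$

The first term integrates to zero against both $J^n_\kappa$ and $J_\kappa$, because $B$ contains no terminal. For fixed $s$, the second term ranges over a bounded equicontinuous family. Its integral against $J^n_\kappa-J_\kappa$ therefore tends to zero uniformly. The third term vanishes on $B\setminus B_s$ and has norm at most 2 for small $s$. It contributes at most $4\lambda(B_s)$ in the limit, and $\lambda(B_s)\to\lambda(\partial B)=0$ as $s\to0$. ∎

By (8), the event in Lemma 2 has probability at least $n^{-2}$ for infinitely many $n$. For such $n$, consider the least number of points of $X^{(n)}$ that must be moved to reach this event. By (F3), its expectation is at most $\sqrt{n\log n}$. Moreover, a Poisson process of intensity $n$ on the square can be coupled with $X^{(n)}$ so that they differ in at most $\sqrt n$ points on average.

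Along these $n$, with probability tending to one, the Poisson process thus contains all but $n^{2/3}$ points of some configuration in the event. Delete the missing customers from the links of that configuration. This does not affect assertions 1 and 3. Recall also that there are at most $n/w$ nonempty links. We may therefore **fix** an integer $n_0$ with the following property.

> **(S)** For each good cell $B$, with probability at least $1-\varepsilon$, a Poisson process of intensity $n_0$ on $B$ admits families of links in $B$, one for each color, that use each customer at most once. They satisfy assertions 1–3 with $n=n_0$, and with $2\varepsilon$ in place of $\varepsilon$ in assertion 2. They have at most $\varepsilon^2|B|n_0$ nonempty links, each with at most $w_0=\lceil n_0^{1/8}\rceil$ customers.

The event in (S) is a countable union of projections of Borel sets, so it is measurable in the completed probability space.

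### 3.4. Filling a Large Instance

From now on we use only (P1)–(P4), (S) and Lemma 1. The large instance may therefore have any capacity sequence and demand law with the given $c,\mu,\sigma,\alpha$.

Pack each good cell $B$ with a largest possible grid of square *tiles* of side $h\sqrt{n_0/n}$. There are $(1-o(1))n/n_0$ of them. A tile is *usable* if its customers, when the tile is enlarged to $B$, admit families as in (S).

The enlarged configuration converges in total variation to the Poisson process in (S). Each tile is thus usable with probability at least $1-2\varepsilon$ for large $n$. Moving one customer affects at most two tiles. By (F3) and the Borel–Cantelli lemma, almost surely for all large $n$, the usable tiles cover a fraction at least $1-3\varepsilon$ of every good cell. The rest of the construction is deterministic.

Shrink the families back into their tiles, and let $\Gamma'_\kappa$ be the union of those of color $\kappa$. Discard the colors with $m_\theta=0$. Delete the customers of color $\kappa$ in cells with $\nu_\kappa(B)=0$. Rescaling (S) and summing over the tiles gives the following facts.

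* The total cost is at most $(\|\lambda^a\|+2\varepsilon)\sqrt n$.
* The family $\Gamma'_\kappa$ has at least $(\|\nu_\kappa\|-6\varepsilon)n$ customers.
* It has at most $\varepsilon^2n$ nonempty links, and they lie within $H^{-2}$ of $U_k$.

We next repair the ends of the links. Let $\varphi$ be smooth with $|\nabla\varphi|\le1$. By rescaling assertion 3, a usable tile $T\subset B$ contributes $\sqrt n\int_T\nabla\varphi\cdot f_{\kappa,B}\,dx$ to $\int\varphi\,d(\partial\Gamma'_\kappa)$, up to an error of $3\varepsilon|T|\sqrt n$. The field that equals $f_{\kappa,B}$ on the usable tiles of each $B$, and zero elsewhere, is within $C\varepsilon$ of $f_\kappa$ in $L^1$. Put

$$M'_\theta=\bigl\lfloor(1-4H^{-1/2})\,m_\theta\sqrt n\bigr\rfloor .$$

By (P1),

$$\Bigl|\int\varphi\,d(\partial\Gamma'_\kappa)-M'_\theta\bigl(\varphi(z_k)-\varphi(z_{k-1})\bigr)\Bigr|\le\bigl(\|J^s_\kappa\|+C\varepsilon+4H^{-1/2}m_\theta\rho_k\bigr)\sqrt n+2 . \tag{9}$$

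The measure $\partial\Gamma'_\kappa-M'_\theta(\delta_{z_k}-\delta_{z_{k-1}})$ has finitely many atoms, with integer masses that sum to zero. By Kantorovich–Rubinstein duality and the integrality of the transportation problem, its positive and negative parts can be matched with total length at most the right side of (9). Add this matching as empty links. We then have

$$\partial\Gamma'_\kappa=M'_\theta(\delta_{z_k}-\delta_{z_{k-1}}).$$

Add also a closed tour of empty links through $z_{k-1}$ and the starting points of all nonempty links of $\Gamma'_\kappa$. By (F1), it costs at most $2\varepsilon\sqrt n+C$.

Regard the links as arcs, and add $M'_\theta$ auxiliary arcs from $z_k$ to $z_{k-1}$. The component of $z_{k-1}$ is Eulerian and contains all nonempty links. Removing the auxiliary arcs from an Euler circuit leaves $M'_\theta$ chains from $z_{k-1}$ to $z_k$. Together they contain all customers of color $\kappa$.

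Recall that $\varepsilon$ was chosen after $H$ and $Z$. We take it so small that $6\varepsilon\le\|\nu_\kappa\|/(2\sqrt H)$ for every remaining color, and that $\varepsilon$ times the number of colors is at most $H^{-1/2}$. By (P3) and $\sum_\kappa\|J_\kappa^s\|\le\|\lambda^s\|$, all the chains together then cost at most

$$(\|\lambda\|+CH^{-1/2})\sqrt n . \tag{10}$$

### 3.5. Reassembling a Sequence

The chains may carry very unequal numbers of customers, whereas a period has a prescribed size. Put

$$L=\lceil P/\sqrt H\rceil,\qquad F=\lceil(P+3L+1)/H\rceil .$$

For large $n$ we have $w_0\le L$ and $F\le2L/\sqrt H\le L$. By (P2), $M'_\theta F\le(1-H^{-1/2}+o(1))\|\nu_\kappa\|n$. We can therefore delete customers until each color has exactly $M'_\theta F$ of them.

*Step 1: remove large chains.* Suppose that a chain of color $\kappa$ has more than $3L$ customers. Cut out a run of links that begins and ends with a nonempty link and has between $L$ and $2L$ customers. Close the gap with an empty link. Using two more empty links, insert the run at the start of a chain of the same color with at most $F$ customers.

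This move costs at most $4(\rho_k+H^{-2})$. A receiving chain has at most $3L$ customers afterwards, so no customer moves twice. There are thus at most $M'_\theta F/L\le2M'_\theta/\sqrt H$ moves for this color. By (P3), all moves together cost at most $C\sqrt n/\sqrt H$. Now every chain has at most $3L$ customers.

*Step 2: join chains into routes.* For each type, build $M'_\theta$ routes by appending one chain of color $(\theta,k)$ to each route, for $k=1,\ldots,H$. At each stage, match the routes in increasing order of size with the chains in decreasing order of size. By induction, any two routes differ in size by at most $3L$, since the old difference and the added difference have opposite signs.

After stage $k$, every route has a size within $3L$ of the average $kF$, and hence within $6L+O(1)$ of $kP/H$. At the end it has at least $HF-3L\ge P+1$ customers. Deleting its last customers makes it fit any given period of its epoch exactly. A customer in slot $k$ then comes from a chain $k'$ with $|k'-k|\le6\sqrt H+2$. The period therefore follows $\theta$.

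*Step 3: order the routes.* By (P3), the routes of one epoch, viewed as arcs $z_0\to z_H$, have in-degree and out-degree differing by $O(1)$ at each terminal. The number of terminals is fixed, so the routes can be traversed in succession with $O(1)$ jumps. Place them, in this order, in the first periods of their epoch. By (P3) there is room for them.

At most $Cn/\sqrt H$ positions remain, and they form $O(1)$ intervals. Fill them with the unused customers in the order of a tour given by (F1). These positions add at most $CH^{-1/4}\sqrt n$ to the length and at most $CH^{-1/2}\sqrt n$ to $2\sum b_ir_i$.

Dropping the ends of the links leaves a sequence $\tau'$ and does not increase the expected length. By (10), Lemma 1, (P3) and (P4),

$$G(\tau')\le\Bigl(\|\lambda\|+\sum_\theta m_\theta\,\mathrm{ch}(\theta)+CH^{-1/4}\Bigr)\sqrt n\le(y+CH^{-1/4})\sqrt n .$$

This holds almost surely for all large $n$. Letting $H\to\infty$ proves Proposition 4. ∎

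## 4. ASYMPTOTIC BEHAVIOR OF THE TWO STRATEGIES

### 4.1. The Limit Is Below the Sum of the Two Terms

Proposition 2 gives $\Phi\le\beta+2\mu E[r]/c$. To improve on this, we use the beginning of the sequence, where the breaks are nearly predictable. We arrange for them to occur next to the depot, and serve some customers on the way out and on the way back.

**Theorem 2.** *For every $0<c<\infty$, we have $\Phi<\beta+2\mu E[r]/c$.*

**Proof.** We bound the expectation of $G_n$ over the locations. Put

$$a=\beta/16,\qquad h=\min\{1/2,\ \beta c/(32\mu)\}.$$

For a small $\xi>0$, let $M=\lfloor\xi^2n/P\rfloor$ and $q=2Ma/(\xi\sqrt n)$. Then $q\to2a\xi\mu/c<1$. The constants $C$ below do not depend on $\xi$.

*Lanes.* Take a rectangle of width $h$ and height $(1-q)\xi$. Cut it horizontally at the heights $(V+i)(1-q)\xi/(2M)$, for $0\le i<2M$, where $V$ is an independent uniform variable in $[0,1]$. Open each cut into a *lane* of height $a/\sqrt n$. The result is the *corridor* $[0,h]\times[0,\xi]$.

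A lane contains $ah\sqrt n$ customers on average. Traversing it and visiting them in order of abscissa has expected length at most $h(1+a^2)+o(1)$.

*The rest of the corridor.* Closing the lanes maps the other customers of the corridor to uniform points in the original rectangle, and their law does not depend on $V$. Order them as in the derivation of (2). In each square of the packing, use an order that is optimal for the tour without the depot, with ties broken uniformly at random. The expected length is at most $\beta h(1-q)\xi\sqrt n+o(\sqrt n)$.

By reflection in a diagonal, horizontal and vertical travel in each square have the same expectation. Their sum is at most $\sqrt2$ times the length. The expected vertical travel is therefore at most $\beta h(1-q)\xi\sqrt n/\sqrt2+o(\sqrt n)$.

Reopening the lanes adds at most $a/\sqrt n$ for each cut crossed. Averaged over $V$, this is $q/(1-q)$ times the vertical travel. These customers thus have an order of expected length at most

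$$\beta h\xi\sqrt n\,(1-q+q/\sqrt2)+o(\sqrt n)\le\beta h\xi\sqrt n-2Mh\cdot\frac{a\beta}{4}+o(\sqrt n). \tag{11}$$

*The sequence.* In the band $[0,1]\times[\xi,2\xi]$, call the leftmost $2M\lceil\sqrt\xi P\rceil$ customers *near*. Among the customers of the band with abscissa at least $h$, call the leftmost ones *far*. Take as many as are needed for the near, far and lane customers to number $\lfloor MP\rfloor$.

For small $\xi$, the following hold with probability tending to one. The near and far sets exist and lie within $C\xi$ of $(0,0)$ and $(h,0)$, respectively. Up to $o(n)$ points, they are the customers of two fixed disjoint rectangles. Every lane has $(1+o(1))ah\sqrt n$ customers. The exceptional event contributes $o(\sqrt n)$ to $E[G_n]$.

Fill each period $j\le M$ with the following, in order:

1. $\lceil\sqrt\xi P\rceil$ near customers;
2. lane $2j-1$, from left to right;
3. as many far customers as the period has room for;
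4. lane $2j$, from right to left;
5. $\lceil\sqrt\xi P\rceil$ near customers.

There is room for the lanes because $2ah\mu/c\le a\beta/16<1/2$. Near and far customers are taken consecutively from optimal orders of their respective sets. After these periods, place the rest of the corridor in the order of (11), and then all other customers in an optimal order. Rotate this final part as in Proposition 2.

*The cost.* The junctions cost at most $C\xi$ in each of the first $M$ periods. By (2) and (11), the expectation of $\ell$ is at most

$$\beta\sqrt n+2Mh\,(1+a^2-a\beta/4)+C\xi M+o(\sqrt n). \tag{12}$$

For $i\le MP$, the standard deviation of $W_i/Q$ is at most $C\xi$. At the two ends of the stretch formed by items 2–4 of period $j$, its mean lies in $(j-1,j)$, at distance at least $s=\sqrt\xi/2$ from both endpoints. Any random variable $Y$ with such a mean satisfies $|\lfloor Y\rfloor-(j-1)|\le2|Y-EY|/s$. The sum of the $b_i$ over this stretch is therefore at most $C\sqrt\xi$. The other customers of the period have $r_i\le C\xi$. Hence the first $M$ periods contribute at most $C\sqrt\xi\,M$ to $2\sum b_ir_i$.

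By Proposition 2, the later positions contribute at most $\mathrm{rad}_n+C$ minus the share of the far customers in $\mathrm{rad}_n$. Each far customer has depot distance at least $h$, so this share is at least

$$2Mh\,\bigl(1-2\sqrt\xi-2ah\mu/c\bigr)-o(\sqrt n).$$

Adding (12), we obtain

$$E[G_n]\le\beta\sqrt n+E[\mathrm{rad}_n]+2Mh\Bigl(a^2+\frac{2ah\mu}{c}-\frac{a\beta}{4}\Bigr)+C\sqrt\xi\,M+o(\sqrt n).$$

By the choice of $a$ and $h$, the expression in parentheses is at most $-a\beta/8$. Choose $\xi$ so small that $C\sqrt\xi\le ha\beta/8$. Since $M/\sqrt n\to\xi^2\mu/c>0$, the result follows from the convergence in mean in Theorem 1. ∎

### 4.2. The Main Theorem

**Theorem 3.** *In the model of Section 1, suppose that $Q_n\to\infty$ and $Q_n/\sqrt n\to c\in[0,\infty]$. Let $\beta=\beta_{TSP}$ for Strategy **a** and $\beta=\beta(p)$ for Strategy **b**. There is a constant $\Delta(c)$, depending only on $c,\mu,\sigma$ and $\alpha$, such that almost surely*

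$$A_n=\frac{2\mu}{Q_n}\sum_{i=1}^n|X_i|+\bigl(\beta-\Delta(c)\bigr)\sqrt n+o(\sqrt n). \tag{13}$$

*Moreover:*

1. *$\Delta(0)=\Delta(\infty)=0$, and $\Delta(c)\to0$ as $c\to0$ or $c\to\infty$.*
2. *If $0<c<\infty$, then $\Delta(c)>0$ and, almost surely,*
$$\lim_{n\to\infty}\frac{A_n}{\sqrt n}=\beta+\frac{2\mu E[r]}{c}-\Delta(c).$$
3. *If $0<c<\infty$, there is a constant $\gamma>0$, depending on $c$ and the law of $D$, such that $\liminf A_n/R_n\ge1+\gamma$ almost surely. This remains true if re-optimization is not allowed to split demands.*

**Proof.** For $0<c<\infty$, define $\Delta(c)=\beta+2\mu E[r]/c-\Phi$. The strong law of large numbers gives $\mathrm{rad}_n/\sqrt n\to2\mu E[r]/c$. Theorems 1 and 2 then give (13) and part 2.

Propositions 1 and 2 give $\Lambda_n\le A_n\le\Lambda_n+\mathrm{rad}_n+C$. This proves (13) for $c=\infty$, with $\Delta(\infty)=0$. It also shows that $\Delta(c)\le2\mu E[r]/c$, which tends to zero as $c\to\infty$.

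Now let $c<\infty$, and choose $v>0$ with $vc^2<1$. By (1), (4) and (F2),

$$\liminf_{n\to\infty}\frac{A_n-\mathrm{rad}_n}{\sqrt n}\ge\eta(v)\beta-2\sqrt2\,\mu vc .$$

If $c=0$, let $v\to\infty$. Together with Proposition 2, this gives (13) with $\Delta(0)=0$. If $c>0$, we obtain $\Delta(c)\le(1-\eta(v))\beta+2\sqrt2\,\mu vc$. Letting first $c\to0$ and then $v\to\infty$ completes part 1.

For part 3, choose $v$ so small that $vc^2<1$ and $2\sqrt2\,\mu vc\le\Delta(c)/2$. Rearranging (4) and using (13), we find

$$(1-\eta)(A_n-R_n)\ge\eta\bigl(\mathrm{rad}_n+\Lambda_n-A_n-2\sqrt2\,\mu vQ_n\bigr)-o(\sqrt n)\ge\tfrac12\eta\,\Delta(c)\sqrt n-o(\sqrt n).$$

Since $A_n\le C\sqrt n$, the claim follows.

Finally, re-optimization enters (4) only through the routes built for (5). These split $O(\sqrt n)$ customers. Remove those customers from the routes, join them by a tour of length $O(n^{1/4})$, and return to the depot after every $\lfloor Q_n/K\rfloor$ of them. This takes $O(1)$ returns and leaves no demand split. Thus (4) holds for unsplit re-optimization up to an error $o(\sqrt n)$, and the same argument applies. ∎

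**Corollary.** *Under the assumptions of Theorem 3, suppose also that $p=1$. Then $A_n/R_n\to1$ almost surely if and only if $c=0$ or $c=\infty$.*

**Proof.** When $p=1$ we have $\max\{\mathrm{rad}_n,\Lambda_n\}\le R_n\le A_n$. For $c=0$ and $c=\infty$, the ratio of the outer terms tends to one by (13). Part 3 of Theorem 3 covers all other $c$. ∎

## 5. CONCLUDING REMARKS

When the capacity grows more slowly than $\sqrt n$, the load of the vehicle soon becomes unpredictable, and the radial and touring terms simply add. At capacities of order $\sqrt n$ the load remains partly predictable, and an a priori sequence can use this to do strictly better than the sum. The same saving, combined with Proposition 3, shows that re-optimization does better still.

Our results have several limitations. The proof of Theorem 1 gives no formula for $\Phi$ and no rate of convergence, and the gaps in Theorem 3 have not been optimized. The expansion (13) requires $Q_n\to\infty$ and a demand of positive variance. Part 3 compares the two strategies with re-optimization but does not assert that $R_n/\sqrt n$ converges. Good numerical bounds on $\Delta(c)$ would show how much a planner can gain by timing the returns to the depot.
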